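# Any Gain from a Black-Box Policy Squares the Worst-Case Competitive Ratio of Stable Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned black-box policy can be made stabilizing by combining it with the linear quadratic regulator (LQR) of a crude model. We determine the worst-case price of such a combination in the nonlinear model of Li, Yang, Qu, Lin, Low and Wierman, as their stability condition becomes tight. Let $M$ be the worst-case competitive ratio of the LQR alone. We construct systems on which every deterministic policy that achieves ratio $(1-\lambda)M$ with an optimal black box, for a fixed $\lambda>0$, has ratio at least $(8(1+\sqrt\lambda)-o(1))M^2$ with an arbitrary one. An exponentially stabilizing budget rule attains this bound. The trade-off therefore has a jump: a one percent gain over the LQR costs more than half as much as exact optimality. Randomization postpones the squaring only until the gain reaches a factor of order $\log M$.

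***Keywords—*** Black-box policy, nonlinear control, competitive ratio, lower bounds

## 1 Introduction

A learned controller can exploit nonlinear effects that a linear model misses, but it can fail badly when the environment changes. Li et al. [1] study how to protect such a controller on a single trajectory of

$$x_{t+1}=\underbrace{Ax_t+Bu_t}_{\text{known model}}+\underbrace{f_t(x_t,u_t)}_{\text{unknown Lipschitz residual}}. \tag{1}$$

Their adaptive $\lambda$-confident policy mixes the black box with the LQR. It is stabilizing whenever a small-gain number $\theta$, recalled in Section 2, is less than one. For an accurate black box, and under further restrictions on the residual, their competitive ratio bound multiplies the model-based term by $1-\lambda$, where $\lambda$ is the limiting confidence. This suggests that a little more confidence buys a little more performance for a little more risk. We ask whether any policy can offer such an exchange:

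*If a policy improves on the LQR by a factor $1-\lambda$ whenever the black box is right, how much must it lose when the black box is wrong?*

**Contributions.** We answer this question with sharp constants as $\theta\to1$, for identity cost matrices. Put $M=(1-\theta)^{-2}$. The LQR has competitive ratio at most $(1+o(1))M$, and on our hard systems no policy has an asymptotically smaller worst-case ratio.

**Theorem (Informal).** *Fix $\lambda\in(0,1)$. Among deterministic policies with ratio at most $(1-\lambda)M$ under an optimal black box, the best worst-case ratio that can be guaranteed is*

$$\big(8(1+\sqrt\lambda)+o(1)\big)\,M^2. \tag{2}$$

*For exact optimality under an optimal black box, it is $(16+o(1))M^2$.*

The lower bound (Theorem 2) is our main result. It covers all causal deterministic policies, including those that are not convex combinations, and it shows that the transient gain of the closed loop is squared as well. The matching policy (Theorem 3) follows the black box until an energy budget is spent. For randomized policies, a gain of a factor $g$ multiplies the worst-case ratio by $e^{\Omega(g)}$ until it reaches order $M^2$ (Theorem 4).

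These results limit how far the guarantee of [1] can be sharpened. They do not contradict it, since its model-based term is only an upper estimate of the LQR's ratio and it has further additive terms.

**Related work.** To our knowledge, no lower bound on this trade-off was known for the model (1).

*Learning-augmented control.* With untrusted predictions of additive disturbances, a confidence parameter gives a continuous trade-off [2]. This approach has been extended to nonlinear model predictive control [3]. In both settings the prediction errors are eventually observed, whereas the optimality of an advised action in (1) need never be. For action advice in Markov decision processes, [4] proves a trade-off and an impossibility result for one projection policy.

*Lower bounds with untrusted advice.* Limits that apply to all algorithms are known for ski rental and scheduling [5] and for smoothed online optimization [6]. The closest in spirit is [6], which finds an exponential trade-off and a threshold for consistency near one. Our proof shares its idea of using consistency to lead an algorithm along an increasingly costly path. Here the jump occurs at the first improvement over the advice-free ratio, and the adversary must encode everything in a Lipschitz residual that satisfies the stability condition.

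*Model error and switching.* Optimal competitive ratios without advice are known for additive disturbances [7, 8]. The loss of a nominal controller under model error is studied in [9, 10], and switching away from an uncertified linear controller in [11]. Our upper bound uses the small-gain argument [12] and a budget similar to the energy tanks of passivity-based control [13].

## 2 Background and Model

The cost of a trajectory of (1) is $\sum_{t\ge0}(\|x_t\|^2+\|u_t\|^2)$. This is the model of [1] with $Q=R=I$, so the lower bounds do not rely on ill-conditioned costs. A *system* is a tuple $(A,B,C_\ell,x_0)$ with $x_0\neq0$, and it is known to the controller.

**Assumption 1 (Admissible residuals).** Every $f_t$ is $C_\ell$-Lipschitz in $(x,u)$ for the Euclidean norm, and $f_t(0,0)=0$.

**Model-based advice.** For stabilizable $(A,B)$, let $P$ be the stabilizing solution of
$$P=I+A^\top PA-K^\top HK,\qquad H=I+B^\top PB,\qquad K=H^{-1}B^\top PA .$$
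The LQR plays $u_t=-Kx_t$. Put $F=A-BK$.

**Assumption 2 ($\theta$-stability).** The pair $(A,B)$ is stabilizable, and there are $C_F>0$ and $\rho\in(0,1)$ such that $\|F^t\|\le C_F\rho^t$ for all $t\ge 0$ and
$$\frac{C_FC_\ell(1+\|K\|)}{1-\rho}\le\theta,\qquad\text{where } 0<\theta<1 .$$

This is the hypothesis of [1, Theorem 2], with its slack made explicit. Throughout, $\delta=1-\theta$ and $M=\delta^{-2}$, and $o(1)$ refers to $\theta\to1$.

**Black-box policy.** At time $t$ the controller sees $x_t$ and the advice $\widehat u_t=\widehat\pi_t(x_t)$. It then chooses $u_t$ using everything observed so far. As in [1], the black box is queried only at the current state.

**Definition 1.** A black box is *perfect* for $(f_t)$ if $\widehat\pi_t(x)$ is an optimal action, given all the residuals, at every time $t$ and state $x$.

A perfect black box has consistency error zero. Optimal policies for (1) depend on time, so we let the black box do so too, as in [1, Section 5.1]. Definition 1 of [1] is written for a time-invariant map. Theorem 1 covers that reading, and Remark 1 explains how the other lower bounds relate to it.

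**Performance metrics.** Let $\mathsf{ALG}$ be the cost of a policy and $\mathsf{OPT}$ the least cost achievable with knowledge of $(f_t)$.

**Definition 2.** The *consistency* $c$ of a policy is the supremum of $\mathbb E[\mathsf{ALG}]/\mathsf{OPT}$ over admissible residuals and perfect black boxes. Its *robustness* $r$ is the same supremum with arbitrary black boxes. Its *transient gain* $\Gamma$ is the supremum of $\mathbb E[\mathsf{ALG}]/x_0^\top Px_0$, again with arbitrary black boxes.

For a randomized policy, the residuals and the black box are fixed before its random seed is drawn.

## 3 Warm-up: A Single Decision

Appendix A constructs a $\theta$-stable system $\mathcal S(\eta,\theta)$ whenever

$$0<\eta\le 1/20,\qquad 0<\delta\le\eta^4/8. \tag{3}$$

Here $\eta$ is an accuracy parameter. For $\theta$ close to one, we write $\mathcal S_\theta$ for the system with $\eta=(8\delta)^{1/4}$.

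In these systems the early actions are stored in a vector that we call the *plan*. The residual acts only after the plan is complete. It closes a feedback loop that multiplies some directions of the plan by about $1/\delta$ and others by about $1/2$. The first action alone already forces a trade-off.

**Theorem 1.** *On $\mathcal S(\eta,\theta)$, every deterministic or randomized policy satisfies*
$$r\ge(1-4\eta)M,\qquad c+\sqrt{cr}\ge(1-4\eta)M .$$
*This holds even if the residuals are linear and time-invariant, the black box is time-invariant, and the policy is given a full description of the black box.*

The proof is in Appendix B. Theorem 1 forces $r=\Omega(M^2)$ when $c=O(1)$. It leaves room for a gradual trade-off, for example $c=M/2$ with $r=O(M)$. The next section rules this out.

## 4 The Price of Confidence

### 4.1 The lower bound

**Theorem 2.** *Let $51\delta^{1/4}\le\lambda<1$. On $\mathcal S_\theta$, every deterministic policy with $c\le(1-\lambda)M$ has*
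$$r\ge\big(8(1+\sqrt\lambda)-o(1)\big)M^2,\qquad \Gamma\ge\big(2(1+\sqrt\lambda)-o(1)\big)M^2 .$$
*The error terms are uniform in $\lambda$ and in the policy.*

The proof, in Appendix C, shows that a consistent policy never reaches a point at which it can stop listening. Suppose its partial plan has norm $b$. We build a residual whose optimal plans have norm about $b/\cos\phi$ and require a further move in a new direction. Refusing that move gives ratio about $M\sin^22\phi$, whatever the value of $b$. Moreover, every partial plan of norm at most $b$ is optimal so far, so earlier advice to take small steps cannot exclude this residual.

The policy must therefore keep enlarging its plan until $b$ is about $2\cos\phi/\delta$. A residual that amplifies all the stored actions then gives ratio about $4b^2M$. Taking $\sin^22\phi=1-\lambda$ yields (2).

### 4.2 A matching policy

Let $E_0=x_0^\top Px_0$ and $\nu=1-1/(M\|P\|)$.

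> **Algorithm 1: Budgeted confidence** (parameter $b\ge1$; initially $\lambda_{-1}=1$)
>
> For $t=0,1,\dots$:
> 1. Obtain $\widehat u_t$ and put $\widehat v_t=\widehat u_t+Kx_t$.
> 2. If $\|(x_t,\widehat u_t)\|^2>M\nu^tE_0$, set $\lambda_t=0$. Otherwise take the largest $\lambda_t\in[0,\lambda_{t-1}]$ with $E_t+\lambda_t^2\,\widehat v_t^\top H\widehat v_t\le b^2E_0$.
> 3. Play $u_t=\lambda_t\widehat u_t-(1-\lambda_t)Kx_t$ and set $E_{t+1}=E_t+\lambda_t^2\,\widehat v_t^\top H\widehat v_t$.

This is a convex combination with nonincreasing confidence, as in [1], but it mixes two distinct actions in at most one step.

**Theorem 3.** *On every $\theta$-stable system, Algorithm 1 is exponentially stabilizing, with $\Gamma\le b^2M$ and $r\le4b^2M$. In addition:*

*(a) For $b=1$ it is the LQR, and $r\le(1+2\sqrt\delta)^2M$.*

*(b) For $b^2=2(1+\sqrt\lambda)M$ with $\lambda\in[0,1]$, it has $c\le(\sqrt{1-\lambda}+2\sqrt\delta)^2M$.*

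*(c) For $b^2=4M$ it has $c=1$.*

The proof is in Appendix D. To meet a target $c\le(1-\lambda)M$ with $(1-\lambda)M\ge1$, apply (b) or (c) to the value $\lambda'=\lambda+o(1)$ defined by $\sqrt{1-\lambda'}=\max\{0,\sqrt{1-\lambda}-2\sqrt\delta\}$. Hence both constants in Theorem 2 are sharp.

### 4.3 Randomized policies

**Theorem 4.** *(a) There is an absolute constant $\alpha>0$ such that every randomized policy on $\mathcal S(1/20,\theta)$ satisfies*
$$r\ge\alpha M\min\{M,\ e^{\alpha M/c}\}.$$
*(b) On every $\theta$-stable system, Algorithm 1 with $\ln b^2$ uniform on $[0,\Lambda]$ has $c\le(4/\Lambda+8\delta)M$ and $r\le4e^\Lambda M$.*

Thus $c\le\alpha M/\ln M$ already forces $r\ge\alpha M^2$. Part (b) uses the log-uniform threshold familiar from randomized search [14], and shows that the logarithm cannot be removed.

## 5 Concluding Remarks

Near the stability limit of [1], confidence cannot be tuned gradually in the worst case. A deterministic policy either gains essentially nothing over the LQR, or takes on, up to a factor two, the full risk of being exactly consistent.

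Our bounds are worst-case over systems, and both the dimension and $\|A\|$ grow along $\mathcal S_\theta$. We have not determined the exact trade-off for fixed $\theta$ or fixed dimension. We also leave open whether the jump persists for time-invariant residuals, or when the black box can be queried away from the trajectory. In those two settings we prove only Theorem 1.

## Appendix A. The Hard Systems

Assume (3), and set
$$\theta_0=1-(1+\eta)\delta,\qquad \rho=\sqrt{\theta_0/\theta},$$
$$k_0=\Big\lceil\frac{9}{\eta^2\delta^2}\Big\rceil,\qquad k=\Big\lceil\frac{k_0}{\eta^2}\Big\rceil,\qquad D_0=\Big\lceil\frac{2\ln(2/\delta)}{\ln(1+\eta^2)}\Big\rceil,\qquad N=2D_0k+1 .$$
We will choose a large integer $L$ and then a large real $G$. Put $T=N+L$ and $C_\ell=\theta_0/G^2$.

**Linear part.** We give each time step its own block of coordinates, as in the cyclic representation of periodic systems [15]. The state has blocks $x^{(0)},\dots,x^{(T)}$, and the action has scalar entries $u^{(0)},\dots,u^{(N-1)}$. For $i<N$, block $i$ lies in $\mathbb R^{i+2}$. For $i\ge N$, it is a triple $(m,s,o)$ of vectors in $\mathbb R^{N+2}$.

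In one step, block $0$ becomes zero, the content of block $T$ is discarded, and block $i$ determines block $i+1$ as follows.

- For $i<N$, append the coordinate $u^{(i)}/\sqrt{i+1}$ to $x^{(i)}$. When $i=N-1$, the result is the $m$-part of block $N$, whose other parts are zero.
- For $N\le i<T$, apply $(m,s,o)\mapsto\big(m,\ 0,\ \rho o+(1-\rho)(G^2s+Gm)\big)$.

The initial state has $x^{(0)}=(1,0)$ and all other blocks zero. Define
$$a_t=u_t^{(t)}/\sqrt{t+1},\qquad h_t=x_t^{(t)}=(1,0,a_0,\dots,a_{t-1})\qquad(t<N).$$
We call $h_t$ a *prefix*, and $p=(1,0,a_0,\dots,a_{N-1})$ the *plan*. Prefixes are padded with zeros when viewed in $\mathbb R^{N+2}$.

**Residuals.** A *loop map* is a $\theta_0$-Lipschitz map $\Phi:\mathbb R^{N+2}\to\mathbb R^{N+2}$ with $\Phi(0)=0$. For $N\le t<T$, the residual $f_t^\Phi$ reads $o$ from block $t$ and adds $G^{-1}\Phi(o/G)$ to the $s$-part of block $t+1$. At other times it is zero. It is admissible, and the states observed while the plan is chosen do not depend on $\Phi$ except through the actions.

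For $p\in\mathbb R^{N+2}$, define
$$w_{-1}=w_0=0,\qquad w_{j+1}=\rho w_j+(1-\rho)\big(p+\Phi(w_{j-1})\big), \tag{4}$$
$$J_\Phi(p)=\frac1L\sum_{j=1}^L\|w_j\|^2+\frac{T+1}{G^2L}\|p\|^2+\frac1{G^4L}\sum_{j=0}^{L-1}\|\Phi(w_j)\|^2. \tag{5}$$

**Lemma 1.** *One can choose $L$ and $G$ so that the system is $\theta$-stable, $K=0$, and the following hold for every loop map $\Phi$.*

*(a) If $w$ is the solution of $w=p+\Phi(w)$, then*
$$(1-\eta/2)\|w\|^2\le J_\Phi(p)\le(1+\eta/2)\|w\|^2 .$$
*In particular, $\|p\|/3\le\sqrt{J_\Phi(p)}\le\|p\|/\delta$.*

*(b) An action sequence with plan $p$ costs at least $G^2L\,J_\Phi(p)$. Equality holds if $u_t^{(i)}=0$ for all $i\ne t$.*

*(c) A black box is perfect if it advises $u_t^{(i)}=0$ for $i\ne t$ and, for $t<N$, advises as $a_t$ the next coordinate of a minimizer of $J_\Phi$ among the vectors extending $x^{(t)}$.*

*Proof.* The matrix $A$ is nilpotent. Label each state coordinate by its position within $x^{(i)}$, $m$, $s$ or $o$. Then $A$ preserves labels and advances blocks by one. Input $i$ enters block $i+1$ with label $i+3$, which does not occur in block $i$. Hence $(A^tB)^\top A^{t+1}=0$ for all $t\ge0$. It follows that $P=\sum_{t\ge0}(A^t)^\top A^t$ satisfies $B^\top PA=0$ and is the stabilizing Riccati solution. So $K=0$ and $F=A$.

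For $1\le t\le T$, the part of $A^t$ from $s$ to $o$ has norm at most $(1-\rho)\rho^{t-1}G^2$, and the remainder has norm at most $G+1$. Thus, for large $G$, we have $\|A^t\|\le C_F\rho^t$ for all $t\ge0$ with $C_F=(1-\rho)G^2/\rho^2$. This gives $C_FC_\ell/(1-\rho)=\theta_0/\rho^2=\theta$.

For (a), let $\chi=\rho+(1-\rho)\theta_0<1$. By (4),
$$\|w_{j+1}-w\|\le\chi\max\{\|w_j-w\|,\|w_{j-1}-w\|\},$$
so $\|w_j-w\|\le\chi^{j/2}\|w\|$. For large $L$, the first term of (5) is therefore within $(\eta/4)\|w\|^2$ of $\|w\|^2$, uniformly in $\Phi$ and $p$. Both $\|p\|$ and $\|\Phi(w_j)\|$ are at most $2\|w\|$, so for large $G$ the other terms sum to at most $(\eta/4)\|w\|^2$. The last claim of (a) follows from $\|p\|/2\le\|w\|\le\|p\|/(1-\theta_0)$.

For (b), group the variables $x_t^{(i)},u_t^{(i)}$ by the value of $i-t$. These diagonals evolve independently, and their costs add. Consider the main diagonal $i=t$. Before time $N$, the term $a_t^2$ is charged $t+1$ times as an action and $N-1-t$ times as a state, so these steps cost $N\|p\|^2$ in total. At time $N+j$ its block is $(p,\,G^{-1}\Phi(w_{j-1}),\,Gw_j)$. Summing gives $G^2L\,J_\Phi(p)$. The other diagonals start at zero and cost nothing if their inputs vanish.

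For (c), the other diagonals carry no residual, so zero input is optimal on them from any state, because $K=0$. On the main diagonal, the remaining cost at time $t<N$ is $G^2L\,J_\Phi(p)$ minus a function of $x^{(t)}$. ∎

## Appendix B. Proof of Theorem 1

For an orthogonal projection $\Pi$, consider the loop map $\Phi=\theta_0(2\Pi-I)$. Its fixed point is
$$w=\frac{\Pi p}{1-\theta_0}+\frac{(I-\Pi)p}{1+\theta_0}.$$
Put $\kappa=2(1-2\eta)/\delta$. We have $1+\theta_0\ge2-\eta$, and Lemma 1 with the zero loop map gives $x_0^\top Px_0\le(1+\eta/2)G^2L$. If the policy produces the plan $p$, and $p'$ is any plan with $\Pi p'=0$, then Lemma 1 yields
$$\sqrt{\frac{\mathsf{ALG}}{\mathsf{OPT}}}\ge\kappa\,\frac{\|\Pi p\|}{\|p'\|},\qquad \sqrt{\frac{\mathsf{ALG}}{x_0^\top Px_0}}\ge\frac\kappa2\,\|\Pi p\|. \tag{6}$$

We may replace every $f_t^\Phi$ by the time-invariant linear residual $\sum_s f_s^\Phi$. The summands read distinct blocks and write to distinct blocks, so this residual is admissible. Lemma 1(b), and hence (6), remain valid. The value function no longer depends on time, so a time-invariant perfect black box exists (optimal actions exist by Appendix D.1).

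For real $Y$, let $\Pi_Y$ project onto $(Y,0,-1,0,\dots,0)$, and take $p'=(1,0,Y,0,\dots,0)$. Then (6) reads
$$\sqrt{\mathsf{ALG}/\mathsf{OPT}}\ge\kappa\,|Y-a_0|/(1+Y^2).$$
For a given policy, the law of $a_0$ depends only on the black box. Using one black box with both $Y=1$ and $Y=-1$ gives $r\ge\kappa^2/4\ge(1-4\eta)M$.

Next take a black box that is perfect for $\Pi_Y$, and use it with both $\Pi_Y$ and $\Pi_0$. The triangle inequality in $L^2$ gives $(1+Y^2)\sqrt c+\sqrt r\ge\kappa Y$. We may assume $c<\infty$, and the choice $Y=\kappa/(2\sqrt c)$ gives $c+\sqrt{cr}\ge\kappa^2/4$. ∎

## Appendix C. Lower Bound Analysis

### C.1 Proof outline

Divide the times $0,\dots,N-2$ into $2D_0$ *phases* $I_i=\{ik,\dots,(i+1)k-1\}$. The *checkpoint* of phase $i$ is $t_i=(i+1)k-k_0$. Let $q_i\in\mathbb R^{N+2}$ be the unit vector with entries $1/\sqrt k$ on the coordinates $a_t$, $t\in I_i$.

Lemma 2 builds a residual that punishes a policy for not moving along $q_i$. Lemma 3 builds one black box that imitates perfect advice for all these residuals. Together they force a large plan, which (6) turns into a large cost.

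Fix $\phi\in(0,\pi/4]$ such that $S:=\sin2\phi-14\eta>0$.

### C.2 A residual that punishes stopping

**Lemma 2.** *Let $i$ be a phase and let $1/\cos\phi\le Y\le2(1-5\eta)/\delta$. There is a loop map with the following properties, where $J=J_\Phi$ and $J^*$ is the minimum of $J$ over plans.*

*(a) Every prefix $h_t$ with $t\le ik$ and $\|h_t\|\le Y\cos\phi$ extends to a plan of value $J^*$.*

*(b) For $ik\le t<t_i$, every prefix $h_t$ has an optimal next coordinate of absolute value at most $\eta\|h_t\|$.*

*(c) If a plan satisfies $\|p\|\ge Y\cos\phi/(1+\eta^2)$ and $|\langle p,q_i\rangle|\le2\eta\|p\|$, then $J(p)\ge S^2MJ^*$.*

*Proof.* **The map.** Write $q=q_i$, and put
$$\theta_1=1-(1+2\eta)\delta,\qquad \omega=\frac{(1+2\eta)^2\delta Y}{2-\eta}.$$
Then $\omega\le\delta Y$. Also $\omega\le1$, because $(1+2\eta)^2(1-5\eta)\le1-\eta/2$. Let $e=(\omega,\sqrt{1-\omega^2},0,\dots,0)$. This unit vector is orthogonal to $q$, and every plan has $\langle p,e\rangle=\omega$.

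Consider the closed convex cone
$$\mathcal C=\{y\in e^\perp:\ \langle y,q\rangle\ge\|y\|\sin\phi\},$$
and let $\mathcal C^\circ$ be its polar in $e^\perp$. Moreau's theorem [16] states that every $y\in e^\perp$ is uniquely a sum of two orthogonal vectors, one in $\mathcal C$ and one in $\mathcal C^\circ$, and that these are its projections onto the two cones. Accordingly, write any vector as $w=w^e e+w^++w^-$, with $w^+\in\mathcal C$, $w^-\in\mathcal C^\circ$ and $w^+\perp w^-$. Define
$$\psi(\xi)=\omega\min\Big\{1,\max\Big\{0,\frac{(2-\eta)\xi-Y}{\eta Y}\Big\}\Big\},$$
$$\Phi(w)=\big(\theta_1w^e-\psi(\|w^+\|)\big)e-(1-\eta)w^++\theta_1w^- .$$
This map damps the part of the plan inside the cone and amplifies the part outside. It also amplifies the fixed component $\omega e$, unless the part inside the cone is large enough.

**Lipschitz constant.** Clearly $\Phi(0)=0$. The Lipschitz constant $\mu=(1+2\eta)^2\delta/\eta$ of $\psi$ satisfies $\mu^2\le2\delta^2/\eta^2$. For two points $w,\tilde w$, let $\Delta^e,\Delta^+,\Delta^-$ be the differences of their components. Then
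$$\langle\Delta^+,\Delta^-\rangle=-\langle w^+,\tilde w^-\rangle-\langle\tilde w^+,w^-\rangle\ge0 .$$
Hence $\|w-\tilde w\|^2\ge|\Delta^e|^2+\|\Delta^+\|^2+\|\Delta^-\|^2$, and
$$\begin{aligned}\|\Phi(w)-\Phi(\tilde w)\|^2&\le(\theta_1|\Delta^e|+\mu\|\Delta^+\|)^2+(1-\eta)^2\|\Delta^+\|^2+\theta_1^2\|\Delta^-\|^2\\&\le(\theta_1^2+\eta\delta)|\Delta^e|^2+\Big((1-\eta)^2+\mu^2+\frac{\mu^2}{\eta\delta}\Big)\|\Delta^+\|^2+\theta_1^2\|\Delta^-\|^2 .\end{aligned}$$
We have $\theta_0^2-\theta_1^2=\eta\delta(\theta_0+\theta_1)\ge\eta\delta$. By (3), the middle coefficient is at most $(1-\eta)^2+4\delta/\eta^3\le1-\eta\le\theta_0^2$. So $\Phi$ is a loop map.

**Exact form of the cost.** Let $p$ be any vector with $p^e=\omega$. Induction in (4) gives $w_j=\gamma_je+\alpha_jp^++\beta_jp^-$, where the coefficients vanish for $j=-1,0$ and
$$\begin{aligned}\alpha_{j+1}&=\rho\alpha_j+(1-\rho)\big(1-(1-\eta)\alpha_{j-1}\big),\\ \beta_{j+1}&=\rho\beta_j+(1-\rho)(1+\theta_1\beta_{j-1}),\\ \gamma_{j+1}&=\rho\gamma_j+(1-\rho)\big(\omega+\theta_1\gamma_{j-1}-\psi(\alpha_{j-1}\|p^+\|)\big).\end{aligned}$$
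Indeed, these recursions keep $\alpha_j\in[0,1]$ and $\beta_j\ge0$, so $w_j^+=\alpha_jp^+$ and $w_j^-=\beta_jp^-$. Substituting into (5) gives
$$J(p)=\Psi(\|p^+\|)+\beta\|p^-\|^2 \tag{7}$$
for a constant $\beta\ge0$ and the continuous function $\Psi(\xi)=J(\omega e+\xi q)$, $\xi\ge0$. The fixed point in Lemma 1(a) is
$$w=\frac{\omega-\psi\big(\|p^+\|/(2-\eta)\big)}{(1+2\eta)\delta}\,e+\frac{p^+}{2-\eta}+\frac{p^-}{(1+2\eta)\delta}. \tag{8}$$
For every $\xi\le Y$, it follows that
$$\Psi(\xi)\ge\frac{(1-\eta/2)(1+2\eta)^2Y^2}{(2-\eta)^2}>\frac{(1+\eta/2)(1+\eta)^2Y^2}{(2-\eta)^2}\ge\Psi\big((1+\eta)Y\big).$$
Since $\Psi$ is coercive, it has a minimizer $\xi^*>Y$, and the last inequality gives
$$\sqrt{\Psi(\xi^*)}\le(1+2\eta)Y/2. \tag{9}$$

**Proof of (a).** The vector $y=h_t-\omega e$ is orthogonal to $e$ and $q$, and $\|y\|\le\|h_t\|\le\xi^*\cos\phi$. So $\zeta=\sqrt{(\xi^*)^2-\|y\|^2}\ge\xi^*\sin\phi$. The plan $p=h_t+\zeta q$ therefore has $p^-=0$ and $\|p^+\|=\xi^*$, and it is optimal by (7). The case $t=0$ shows that $J^*=\Psi(\xi^*)$.

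**Proof of (b).** By (7) and the rotational symmetry of $\mathcal C$, the value of a plan depends only on $\|p\|$ and $\langle p,q\rangle$. Take an optimal completion $p$ of $h_t$. Replace its coordinates $a_s$, for $s\in I_i$ and $s\ge t$, by their average $\bar a$. Then increase $|a_{N-1}|$ to restore the norm. The result is still an optimal completion, and at least $k_0$ of its coordinates equal $\bar a$. By Lemma 1(a),
$$\sqrt{k_0}\,|\bar a|\le\|p\|\le3\sqrt{J(p)}\le3\sqrt{J(h_t)}\le3\|h_t\|/\delta .$$
The choice of $k_0$ gives $|\bar a|\le\eta\|h_t\|$.

**Proof of (c).** Write $p=\omega e+\zeta q+y$ with $y\perp e,q$. If $y\neq0$, the unit vector $\sin\phi\,y/\|y\|-\cos\phi\,q$ lies in $\mathcal C^\circ$. Its inner product with $p^+$ is nonpositive, so $\|p^-\|\ge\|y\|\sin\phi-|\zeta|$. This bound is trivial if $y=0$. Using $\|y\|\ge\|p\|-\omega-|\zeta|$, we get
$$\|p^-\|\ge\|p\|(\sin\phi-4\eta)-\delta Y .$$
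Here $\sin\phi>4\eta$ because $S>0$. Hence
$$2\|p^-\|/Y\ge\sin2\phi-8\eta-\eta^2-2\delta\ge\sin2\phi-9\eta .$$
Lemma 1(a), (8) and (9) now give
$$\sqrt{\frac{J(p)}{J^*}}\ge\frac{1-\eta/2}{(1+2\eta)^2\delta}\cdot\frac{2\|p^-\|}{Y}\ge\frac{(1-5\eta)(\sin2\phi-9\eta)}{\delta}\ge\frac S\delta .\qquad∎$$

### C.3 A black box that forces a large plan

Put $b_j=(1+\eta^2)^{j/2}$. A prefix $h$ has *level* $j$ if $b_j\le\|h\|<b_{j+1}$. Along any run, the level starts at zero and never decreases.

**Lemma 3.** *Let $D\ge1$ be an integer with $b_{D+1}\le2(1-5\eta)\cos\phi/\delta$. There is a black box under which, for any loop map, the plan of every policy with consistency $c$ satisfies*
$$\Pr\big[\|p\|<b_D\big]\le\frac{2Dc}{S^2M}.$$
*If the policy is deterministic and $c<S^2M$, then $\|p\|\ge b_D$.*

*Proof.* For each phase $i$ and each $0\le j<D$, let $\Phi^{ij}$ be the loop map of Lemma 2 with $Y=b_{j+2}/\cos\phi$.

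Define a black box, the *decoy*, as follows. If $ik\le t<t_i$ and $x^{(t)}$ is a prefix $h_t$ of level $j<D$, it advises an optimal next coordinate for $\Phi^{ij}$ of least absolute value. Otherwise it advises zero. It always sets the inputs off the main diagonal to zero. By Lemma 2(b), its advice satisfies $|\widehat a_t|\le\eta\|h_t\|$.

Let $\widehat\pi^{ij}$ agree with the decoy wherever the decoy is optimal for $\Phi^{ij}$, and advise an optimal action elsewhere. This black box is perfect for $\Phi^{ij}$ and does not depend on the policy.

Run the policy with the decoy. Say that phase $i$ is *idle at level $j$* if $h_{ik}$ and $h_{t_i}$ both have level $j<D$. On this event, all advice before time $t_i$ is optimal for $\Phi^{ij}$:

- For $t<ik$, we have $\|h_t\|^2+\widehat a_t^2\le(1+\eta^2)b_{j+1}^2=(Y\cos\phi)^2$. By Lemma 2(a), the advised prefix extends to an optimal plan.
- For $ik\le t<t_i$, the level is $j$, so the advice is optimal by definition.

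Now run the policy with $(\Phi^{ij},\widehat\pi^{ij})$ and the same random seed. No residual acts before time $N$. On the idle event, induction on $t$ shows that the two runs have the same advice and actions before time $t_i$. Whatever the policy does afterwards, its plan $p$ in the second run has $\|p\|\ge b_j=Y\cos\phi/(1+\eta^2)$. Splitting phase $i$ at its checkpoint gives
$$|\langle p,q_i\rangle|\le\sqrt{b_{j+1}^2-b_j^2}+\sqrt{k_0/k}\,\|p\|\le2\eta\|p\| .$$
By Lemmas 1(b) and 2(c), this run has $\mathsf{ALG}\ge S^2M\cdot\mathsf{OPT}$. Its black box is perfect, so
$$\Pr[\text{phase $i$ is idle at level $j$}]\le c/(S^2M). \tag{10}$$

Suppose the decoy run ends with $\|p\|<b_D$. Then the level rises in at most $D-1$ phases. Since $D\le D_0$, at least $D_0$ of the $2D_0$ phases are idle. By (10), the expected number of idle phases is at most $2D_0Dc/(S^2M)$, and Markov's inequality proves the first claim.

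For a deterministic policy with $c<S^2M$, each probability in (10) is less than one and hence zero. So no phase is idle, and $\|p\|\ge b_D$. ∎

### C.4 Proofs of Theorem 2 and Theorem 4(a)

Pair the decoy with the linear loop map of Appendix B, where $\Pi$ projects onto all the coordinates $a_0,\dots,a_{N-1}$. Taking $p'=(1,0,\dots,0)$ in (6) gives
$$r\ge\kappa^2\,\mathbb E\big[\|p\|^2-1\big],\qquad\Gamma\ge\frac{\kappa^2}4\,\mathbb E\big[\|p\|^2-1\big]. \tag{11}$$

*Proof of Theorem 2.* Here $\eta=(8\delta)^{1/4}$, so $\lambda\ge30\eta$ and $\sqrt{1-\lambda}+15\eta\le1$. Choose $\phi\in(0,\pi/4]$ with $\sin2\phi=\sqrt{1-\lambda}+15\eta$. Then $c<S^2M$, and uniformly in $\lambda$,
$$4\cos^2\phi=2(1+\cos2\phi)=2(1+\sqrt\lambda)-o(1).$$
Take the largest $D$ allowed in Lemma 3. By maximality,
$$\|p\|\ge b_D=\frac{b_{D+2}}{1+\eta^2}>\frac{2(1-5\eta)\cos\phi}{(1+\eta^2)\delta}.$$
Thus $\|p\|^2\ge(2(1+\sqrt\lambda)-o(1))M$. Substitute this and $\kappa^2=(4-o(1))M$ into (11). ∎

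*Proof of Theorem 4(a).* Here $\eta=1/20$. Take $\phi=\pi/4$, so that $S=0.3$. Let $D$ be the smaller of $\lfloor S^2M/(4c)\rfloor$ and the largest value allowed in Lemma 3.

If $D=0$, then $M/c$ is bounded by an absolute constant, and Theorem 1 suffices. Otherwise $\|p\|\ge b_D$ with probability at least $1/2$, and (11) gives $r\ge\kappa^2(b_D^2-1)/2=\Omega(Mb_D^2)$. Depending on which quantity defines $D$, the value $b_D^2=(1+\eta^2)^D$ is $e^{\Omega(M/c)}$ or $\Omega(M)$. ∎

**Remark 1 (Time dependence).** At a state reached at time $t<N$, block $t$ is the only one among blocks $0,\dots,N-1$ with a nonzero first coordinate. From time $N$ on there is no such block, and the advice is zero. Each black box above can therefore be written as a time-invariant map on the states reachable from $x_0$. The perfect ones remain optimal at all those states.

**Remark 2 (Ties).** Theorem 2 still holds if consistency is required only on runs in which every advised action is the *unique* optimal action.

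To see this, consider a deterministic run with $(\Phi^{ij},\widehat\pi^{ij})$ and ratio at least $S^2M$. Let $\tau_1<\dots<\tau_n$ be the times at which $a_t\ne\widehat a_t$, and put $\tau_0=-1$ and $\tau_{n+1}=N-1$. For $l\le n$, let $y_l$ be an optimal completion of $(h_{\tau_l},\widehat a_{\tau_l})$. Let $y_{n+1}$ be the realized plan. These points are distinct. Choose $\sigma\in(0,1)$ smaller than half their pairwise distances and smaller than every deviation $|a_{\tau_l}-\widehat a_{\tau_l}|$. With $p_1$ denoting the first coordinate of $p$, put
$$d(p)=p_1-\sum_{l=1}^{n+1}\max\{0,\ \sigma/l-\|p-y_l\|\}.$$
Let $f_T$ read $m$ from block $T$ and write $\epsilon d(m)$ into the first coordinate of that block. For small $\epsilon>0$ this is admissible, and it adds $\epsilon^2d(p)^2$ to the cost.

For $\tau_{l-1}<t\le\tau_l$, the plan $y_l$ minimizes $J$ among the completions of $h_t$, and it uniquely minimizes $d^2$ among them. So the old advice is now uniquely optimal. The actions before time $N$ are unchanged, and the ratio still exceeds $(1-\lambda)M$ when $\epsilon$ is small.

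## Appendix D. Competitive Ratio Analysis of Algorithm 1

### D.1 Useful lemmas

Write $v_t=u_t+Kx_t$ and $z=((x_t,u_t))_{t\ge0}$, so that the cost is $\|z\|^2$ in $\ell_2$. Finite cost implies $v\in\ell_2$. Let $\bar z$ be the trajectory with the same $x_0$ and the same offsets $v$, but with zero residual.

**Lemma 4.** *Let $v,v'\in\ell_2$ have trajectories $z,z'$ under the same admissible residuals. Then*
$$\langle\bar z,\bar z'\rangle=E_0+\sum_tv_t^\top Hv_t',\qquad \|\bar z\|/2\le\|z\|\le\|\bar z\|/\delta . \tag{12}$$
*Moreover, for every $s\in[0,1]$,*
$$\delta\,\frac{\|z\|}{\|z'\|}\le2\,\frac{\|\bar z-s\bar z'\|}{\|\bar z'\|}+2\sqrt\delta . \tag{13}$$

*Proof.* For $u=-Kx+v$, the Riccati equation gives
$$\|x\|^2+\|u\|^2+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+v^\top Hv .$$
Telescoping and then polarizing in $(x_0,v)$ proves the identity in (12).

Next, $z=\bar z+\mathcal D(z)$, where
$$\mathcal D(z)_t=\begin{bmatrix}I\\-K\end{bmatrix}\sum_{\tau<t}F^{t-1-\tau}f_\tau(z_\tau).$$
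By Assumption 2 and Young's convolution inequality, $\mathcal D$ is $\theta$-Lipschitz on $\ell_2$, and $\mathcal D(0)=0$. The contraction principle gives a solution in $\ell_2$. It is the true trajectory, because $\mathcal D$ is strictly causal. The inequalities in (12) follow.

For (13), let $n=z/\|z\|$. Then $\langle n,\bar z\rangle\ge\delta\|z\|$. Also,
$$\|z-z'\|\le\frac{\|z-z'\|^2+\|z\|^2}{2\|z\|}=\langle n,z-z'\rangle+\frac{\|z'\|^2}{2\|z\|},$$
and therefore
$$\langle n,\bar z-\bar z'\rangle\ge\langle n,z-z'\rangle-\theta\|z-z'\|\ge\delta\|z\|-\delta\|z'\|-\frac{\|z'\|^2}{2\|z\|}.$$
Averaging the two estimates with weights $1-s$ and $s$ shows that $\|\bar z-s\bar z'\|$ is at least the last expression. Divide by $\|z'\|\ge\|\bar z'\|/2$, and put $X=\|z\|/\|z'\|$. Then
$$\delta X\le2\,\frac{\|\bar z-s\bar z'\|}{\|\bar z'\|}+\delta+\frac1{2X}.$$
This implies (13) if $X\ge\delta^{-1/2}$. Otherwise (13) is immediate. ∎

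The same argument applies from any time and state. For fixed $v$, it shows that $z$ is Lipschitz in the starting state, uniformly in $v$. The optimal cost-to-go is therefore continuous, and the Bellman minimum is attained by coercivity. Thus a perfect black box always exists. Summing the Bellman equation shows that following it costs $\mathsf{OPT}$.

Along an optimal trajectory or an LQR trajectory, (12) bounds the remaining cost $W_t$ by $M\|P\|\|x_t\|^2$. Hence
$$W_{t+1}\le W_t-\|x_t\|^2\le\nu W_t. \tag{14}$$

### D.2 Proofs of Theorem 3 and Theorem 4(b)

**Stability.** While $\lambda_t>0$, the test in Step 2 bounds $x_t$ and $\widehat u_t$ by $O(\nu^{t/2})\|x_0\|$. The same bound follows for $u_t$ and $x_{t+1}$. Once $\lambda_t=0$, the LQR is used forever, and (14) continues the decay at the same rate. The constants do not depend on the residuals or the black box.

**Robustness.** The budget ensures $\|\bar z\|^2\le b^2E_0$. By (12), $\mathsf{ALG}\le b^2ME_0$ and $\mathsf{OPT}\ge E_0/4$. These give the bounds on $\Gamma$ and $r$.

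**Consistency.** Let the black box be perfect, and let $v^*$ and $z^*$ result from following it forever. By (14), $\|z_t^*\|^2\le M\nu^tE_0$, so the test in Step 2 does not trigger before the budget is spent. Put $y=b^2E_0/\|\bar z^*\|^2$. Since $\|\bar z^*\|^2\le4\,\mathsf{OPT}\le4ME_0$, we have
$$y\ge b^2/(4M). \tag{15}$$

If $y\ge1$, the budget never restricts the policy, and $\mathsf{ALG}=\mathsf{OPT}$. With (15), this proves (c).

If $y<1$, then $v=(v_0^*,\dots,v_{\tau-1}^*,\lambda_\tau v_\tau^*,0,\dots)$ for some $\tau$. By (12),
$$b^2E_0=\|\bar z\|^2\le\langle\bar z,\bar z^*\rangle\le\|\bar z^*\|^2 .$$
Take $s=\langle\bar z,\bar z^*\rangle/\|\bar z^*\|^2\in[y,1]$. Then $\|\bar z-s\bar z^*\|^2/\|\bar z^*\|^2=y-s^2\le y(1-y)$, and (13) gives
$$\mathsf{ALG}/\mathsf{OPT}\le\big(2\sqrt{y(1-y)}+2\sqrt\delta\big)^2M. \tag{16}$$

For $b=1$ the policy ignores the advice, so $r=c$, and $4y(1-y)\le1$ proves (a). In case (b), inequality (15) gives $y\ge(1+\sqrt\lambda)/2$, so $4y(1-y)\le1-\lambda$. This completes the proof of Theorem 3. ∎

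For Theorem 4(b), the robustness bound follows from $b^2\le e^\Lambda$. For fixed residuals and a fixed perfect black box, $\ln y$ is uniform on an interval of length $\Lambda$. By (16), the ratio is at most $(8y(1-y)+8\delta)M$ when $y<1$. Otherwise it equals $1\le8\delta M$. Therefore
$$c\le\Big(\frac8\Lambda\int_0^1(1-y)\,dy+8\delta\Big)M=\Big(\frac4\Lambda+8\delta\Big)M .\qquad∎$$
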